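# Dense Lipschitz and Differential Sensitivity for Moving-Set Quasi-Variational Inclusions with Convex Data

Claude

*Autonomous unpublished manuscript*

We study the inclusion $\xi\in Tu+\partial\varphi_\lambda(u-m(u))$ in a Hilbert space $H$. Here $T$ is strongly monotone and Lipschitz, $m$ has a small Lipschitz constant, $\varphi$ is lower semicontinuous and jointly convex in the state and a Hilbert space parameter $\lambda$, and the load $\xi$ ranges over a closed subspace $Y$. No regularity in $\lambda$ is assumed for the resolvent. For $T$ and $m$ with Lipschitz derivatives, the solution is pointwise Lipschitz on a dense set, for every such $\varphi$, if and only if $T'(I-m')^{-1}$ is symmetric on $Y^\perp$. For separable spaces and Gâteaux differentiable $T$ and $m$, it is Hadamard differentiable on a dense set, for every such $\varphi$, if and only if $Y=H$. When either condition fails, the corresponding property fails at every point for some $\varphi$ with parameter in $\ell_2$.

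*Key Words:* quasi-variational inclusions; sensitivity analysis; resolvent equations; calmness; Hadamard differentiability.

## 1. INTRODUCTION

Quasi-variational inclusions describe equilibria whose constraints depend on the equilibrium itself. Sensitivity analysis asks how such an equilibrium responds to a change in the data. Extending the method of Dafermos [6], Noor and Noor [12] sought conditions under which the solution is continuous, Lipschitz continuous and differentiable in a Hilbert space parameter. They obtained the first two properties at a given parameter by assuming the same properties of the resolvent. The differentiability theorems of Adly and Bourdin [1] and Wachsmuth [15] rest on hypotheses of the same kind, while Alphonse, Hintermüller and Rautenberg [3] use the structure of obstacle problems. But the resolvent is itself the solution of a parametric inclusion, and it need not be Lipschitz in the parameter. For Lipschitz families of convex constraints, Yen [17] obtained Hölder continuity with exponent $1/2$. Mignot's theorem [10] on the dense differentiability of Lipschitz maps does not apply to such solutions.

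In this paper, we drop the hypothesis on the resolvent and determine what follows from convexity of the data alone. We treat inclusions of moving-set type, with the load allowed to vary in a closed subspace. For operators with Lipschitz derivatives, Theorem 3.1 shows that points of Lipschitz continuity are guaranteed exactly when the problem is symmetric in the directions in which the load is frozen. Thus, at a fixed load, their existence for all convex data characterizes optimization problems. An arbitrarily small asymmetry of a $2\times2$ matrix, or an arbitrarily weak implicit coupling, can destroy every such point. For separable spaces and Gâteaux differentiable operators, Theorem 3.2 shows that points of differentiability are guaranteed exactly when all loads are allowed. The latter condition makes the parameterization ample in the sense of Dontchev and Rockafellar [7]. The counterexamples use the parameter space $\ell_2$.

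The main new construction is that of Lemmas 3.4 and 3.5. It uses a commutator of four small oscillations to accumulate convexity on a thin set. The oscillations are modelled on the width functions of Alberti, Csörnyei and Preiss [2], as is Lemma 3.7, and the commutator is the familiar one from the Heisenberg group. The sufficiency proofs use Fabian's theorem [8] on Lipschitz smooth points of convex functions (see also [9]) and an infinite-dimensional Alexandrov theorem. The dense existence of second order Gâteaux expansions, a problem going back to Borwein and Noll [4], was recently established by Wang [16]. We need a form with norm convergence of the subgradient quotients. We include a proof in Lemma 3.6 and claim no priority for that lemma.

## 2. PRELIMINARIES

Let $H$ and $P$ be real Hilbert spaces, with norms denoted by $|\cdot|$, and let $Y\subset H$ be a closed subspace. Throughout, $T,m:H\to H$ satisfy
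$$\langle Tu-Tw,u-w\rangle\ge\alpha|u-w|^2,\quad |Tu-Tw|\le\beta|u-w|,\quad |m(u)-m(w)|\le\gamma|u-w|,\tag{2.1}$$
where $\alpha>0$ and $\gamma<\alpha/\beta$. This is the smallness condition of Nesterov and Scrimali [11].

**DEFINITION 2.1.** A *convex datum* consists of a Hilbert space $P$, a nonempty open set $M\subset P$, and a convex lower semicontinuous function $\varphi:H\times P\to\mathbb R\cup\{+\infty\}$ such that $\varphi_\lambda=\varphi(\cdot,\lambda)$ is proper for every $\lambda\in M$.

For $(\xi,\lambda)\in Y\times M$, we seek $u=u(\xi,\lambda)$ with
$$\xi\in Tu+\partial\varphi_\lambda(u-m(u)).\tag{2.2}$$
This is the inclusion of [12] with $A_\lambda(v,u)=\partial\varphi_\lambda(v-m(u))$. If $\varphi$ is the indicator function of a closed convex set with sections $K_\lambda$, then (2.2) is the quasi-variational inequality on $m(u)+K_\lambda$. If also $m=0$, it is the classical variational inequality on $K_\lambda$. The case $Y=\{0\}$ is that of a fixed load, since a constant load can be absorbed in $\varphi$.

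Following [15], put $v=u-m(u)$ and $B=T\circ(I-m)^{-1}$. The map $I-m$ is a bi-Lipschitz bijection, and
$$\langle Tu-Tw,(I-m)u-(I-m)w\rangle\ge(\alpha-\beta\gamma)|u-w|^2.$$
Hence $B$ is strongly monotone and Lipschitz, and (2.2) reads $\xi\in Bv+\partial\varphi_\lambda(v)$. With $J_\lambda=(I+\partial\varphi_\lambda)^{-1}$, the associated resolvent equation is
$$BJ_\lambda z+z-J_\lambda z=\xi.\tag{2.3}$$

**LEMMA 2.1.** *Let $B$ be strongly monotone and Lipschitz, let $A$ be maximal monotone, and let $J=(I+A)^{-1}$. For every $\xi\in H$, the problems $\xi\in Bv+Av$ and $BJz+z-Jz=\xi$ have unique solutions, related by $v=Jz$ and $z=v+\xi-Bv$. Both solutions are Lipschitz in $\xi$, with constants independent of $A$.*

*Proof.* For small $\rho>0$, the map $v\mapsto(I+\rho A)^{-1}(v-\rho Bv+\rho\xi)$ is a contraction whose fixed points are the solutions of the inclusion. Strong monotonicity of $B+A$ gives the Lipschitz estimate. The rest follows because $v=Jz$ means $z-v\in Av$. ∎

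We write $v(\xi,\lambda)$ and $z(\xi,\lambda)$ for these solutions when $A=\partial\varphi_\lambda$.

**DEFINITION 2.2.** A map $f$ is *calm*, or *Lipschitz continuous at $x$*, if $|f(x')-f(x)|\le c|x'-x|$ for some $c$ and all $x'$ near $x$. It is *Hadamard differentiable* at $x$ if there is a bounded linear $D$ such that $(f(x+th_t)-f(x))/t\to Dh$ in norm whenever $t\downarrow0$ and $h_t\to h$. *Gâteaux differentiability* requires this only for $h_t=h$.

The two notions of differentiability agree for Lipschitz maps, and Hadamard derivatives obey the chain rule.

**LEMMA 2.2.** *Suppose that $|N(z,\omega)-N(z',\omega)|\ge c|z-z'|$ with $c>0$, and that $N(z(\omega),\omega)=0$. Put $\bar z=z(\bar\omega)$. If $N(\bar z,\cdot)$ is continuous or calm at $\bar\omega$, so is $z(\cdot)$. If $N$ is Hadamard differentiable at $(\bar z,\bar\omega)$ with invertible partial derivative $N_z$, then $z(\cdot)$ is Hadamard differentiable at $\bar\omega$.*

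*Proof.* We have $c|z(\omega)-z'|\le|N(z',\omega)|$. For the first assertion take $z'=\bar z$. For the second take $\omega=\bar\omega+th_t$ and $z'=\bar z-tN_z^{-1}N_\omega h$. ∎

We recall Stegall's principle [14]. If $g$ is upper semicontinuous and bounded above on a nonempty closed bounded convex subset of a Hilbert space, then $g+\langle a,\cdot\rangle$ attains its maximum there for a dense set of vectors $a$.

**LEMMA 2.3.** *Let $\varphi$ be a convex datum, and let $F$ be continuous and strongly convex on a closed convex set $X\subset H$ that meets $\operatorname{dom}\varphi_\lambda$ for every $\lambda\in M$. Then $V(\lambda)=\min_X(F+\varphi_\lambda)$ is convex, and it is continuous on $M$. The minimizer $v_0(\lambda)$ is continuous on $M$ and calm at a dense set of points.*

*Proof.* The function $V$ is convex, and it is lower semicontinuous by coercivity and weak compactness. Being finite on $M$, it is locally Lipschitz there. Strong convexity gives $c>0$ with
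$$2V\big(\tfrac{\lambda+\mu}2\big)\le V(\lambda)+V(\mu)-c|v_0(\mu)-v_0(\lambda)|^2.$$
Therefore, for $y\in\partial V(\lambda)$,
$$c|v_0(\mu)-v_0(\lambda)|^2\le V(\mu)-V(\lambda)-\langle y,\mu-\lambda\rangle.\tag{2.4}$$
This proves continuity.

By Stegall's principle, $V(\mu)-k|\mu-\lambda_0|^2+\langle a,\mu\rangle$ has a maximizer $\lambda$ on a small closed ball about any given $\lambda_0\in M$, for some $|a|\le1$. For large $k$ this maximizer is interior. The right side of (2.4) is then at most $k|\mu-\lambda|^2$ near $\lambda$, so $v_0$ is calm at $\lambda$. ∎

The last argument is a proof of Fabian's theorem [8]: a continuous convex function on an open subset of a Hilbert space is locally touched from above by a paraboloid at a dense set of points.

Apply Lemma 2.3, with parameter $(z,\lambda)$, to the Moreau envelope
$$\Phi(z,\lambda)=\min_x\{\tfrac12|x|^2+\varphi(z-x,\lambda)\}.\tag{2.5}$$
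The minimizer is $\nabla_z\Phi=z-J_\lambda z$. Hence $\Phi$ is convex and continuous, and $J_\lambda z$ is jointly continuous on $H\times M$. By Lemmas 2.1 and 2.2, the solutions $z$, $v$ and $u$ are continuous.

The positive result on calmness uses the following condition.

*Condition (G).* Near each point of $H$ there is a function $F$ with Lipschitz gradient such that $B-\nabla F$ takes its values in $Y$.

This holds, without any differentiability of $T$ or $m$, if $Y=H$ or if $B$ is a gradient.

## 3. MAIN RESULTS

We first consider Lipschitz continuity.

**LEMMA 3.1.** *If (G) holds, then for every convex datum the solution $u$ is calm at a dense set of points of $Y\times M$.*

*Proof.* Fix $(\bar\xi,\bar\lambda)$ and put $\bar v=v(\bar\xi,\bar\lambda)$. Take $F$ as in (G) on a closed ball $X$ about $\bar v$, and let $\Pi_Y$ be the orthogonal projection onto $Y$. For $x,x'\in X$,
$$\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge c|x-x'|^2-c'|x-x'|\,|\Pi_Y(x-x')|$$
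with $c>0$. Adding a large multiple of $|\Pi_Yx|^2$ therefore makes $F$ strongly convex on $X$. Adding a linear function with gradient in $Y$, we also arrange that $\nabla F(\bar v)=B\bar v-\bar\xi$. Both changes preserve the property in (G).

By continuity of $v$, the ball $X$ meets $\operatorname{dom}\varphi_\lambda$ for $\lambda$ near $\bar\lambda$. Let $v_0(\lambda)$ be the minimizer of Lemma 2.3. Then $v_0(\bar\lambda)=\bar v$, and $v_0(\lambda)$ is interior to $X$ for $\lambda$ near $\bar\lambda$. The optimality condition gives
$$v_0(\lambda)=v(\xi(\lambda),\lambda),\qquad \xi(\lambda)=(B-\nabla F)(v_0(\lambda))\in Y,$$
and $\xi(\lambda)\to\bar\xi$ as $\lambda\to\bar\lambda$.

Choose $\lambda^*$, as close to $\bar\lambda$ as we wish, at which $v_0$ is calm. Then $\xi(\cdot)$ is calm there too. By Lemma 2.1,
$$|v(\xi,\lambda)-v_0(\lambda^*)|\le c''|\xi-\xi(\lambda)|+|v_0(\lambda)-v_0(\lambda^*)|.$$
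Thus $v$, and hence $u$, is calm at $(\xi(\lambda^*),\lambda^*)$. ∎

The converse needs some notation. For two parameters $\lambda,\mu$, write $h=\mu-\lambda$ and $\Delta f=f(\mu)-f(\lambda)$. A *system* on a subset $G$ of a Hilbert space is a continuous triple $(U,b,y)$, where $U=(p,q)$ takes values in $\mathbb R^2$, $b$ is real valued, and $y$ takes values in that Hilbert space. Its *remainder* is
$$R(\lambda,\mu)=\Delta b-\langle y(\lambda),h\rangle+p(\lambda)\Delta q.$$
The last term models the part of $B$ that is not a gradient. The system has *type $(C,D)$* if
$$R(\lambda,\mu)\ge C|\Delta U|^2-D|h|^2\qquad\text{for all }\lambda,\mu\in G.$$

A system is *$\Lambda$-rough* on $E\subset G$ if for every $\lambda\in E$ there is $\mu\in G$ with $|\Delta U|>\Lambda|h|$. In $\mathbb R^n$, *periodic* means $\mathbb Z^n$-periodic. For a periodic system, roughness on a closed periodic set survives uniformly small changes of $U$. Indeed, $\sup_\mu(|\Delta U|-\Lambda|h|)$ is then positive, periodic and lower semicontinuous in $\lambda$, so it has a positive minimum.

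A *grid of defect $\eta<1$* is a product $E_1\times\dots\times E_n$ of closed 1-periodic sets, each of which meets $[0,1]$ in finitely many intervals of total length at least $1-\eta$. Defects add under intersection.

We shall use the following elementary fact twice. Let $O\subset\mathbb R$ be open, let $g$ have Lipschitz derivative with $g''=2\cdot\mathbf 1_O$, and let $d$ be 1-Lipschitz and vanish off $O$. Then
$$g(t)-g(s)-g'(s)(t-s)\ge\operatorname{meas}(O\cap[s,t])^2\ge|d(t)-d(s)|^2,\tag{3.1}$$
where $[s,t]$ is the segment between $s$ and $t$.

**LEMMA 3.2.** *(a) Let $G$ be a grid of defect $\eta$, and let $d=\operatorname{dist}(\cdot,G)$. There is a periodic $C^1$ function $g$ on $\mathbb R^n$ with*
$$\Delta g-\langle\nabla g(\lambda),h\rangle\ge|\Delta d|^2-\eta|h|^2.$$

*(b) Let $0<\varepsilon<1$, $n\ge\varepsilon^{-2}$ and $e=n^{-1/2}(1,\dots,1)$. For arbitrarily small $\delta>0$ there are a grid $G$ of defect $\varepsilon$ and a periodic function $w:G\to[-\delta,\delta]$ such that, on $G$,*
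$$|\Delta w|\le3|h|,\qquad\text{and}\qquad\Delta w=\langle e,h\rangle\ \text{ whenever }|h|<\varepsilon2^{-n}\delta.$$

*Proof.* (a) Let $\eta_j\le\eta$ be the density of $\mathbb R\setminus E_j$. Choose a periodic $g_j$ with $g_j''=2\cdot\mathbf 1_{\mathbb R\setminus E_j}-2\eta_j$, and put $g=\sum g_j(\lambda_j)$. With $d_j=\operatorname{dist}(\lambda_j,E_j)$ we have $d^2=\sum d_j^2$, so $|\Delta d|^2\le\sum|\Delta d_j|^2$. Now use (3.1).

(b) Let $1/\delta$ be an integer. Put
$$\delta_j=2^{-j}\delta,\qquad E_j=\{t:\operatorname{dist}(t,\delta_j\mathbb Z)\le(1-\varepsilon)\delta_j/2\}.$$
For $t\in E_j$, let $s_j(t)$ be $t$ minus the nearest point of $\delta_j\mathbb Z$. Set $w=n^{-1/2}\sum s_j(\lambda_j)$.

If $\lambda_j$ and $\mu_j$ lie in the same component of $E_j$ for all $j$, then $\Delta w=\langle e,h\rangle$. Otherwise, let $k$ be the first index for which they do not. Then $|h|\ge\varepsilon\delta_k$, and
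$$|\Delta w|\le n^{-1/2}\Big(\sum_{j<k}|h_j|+\sum_{j\ge k}\delta_j\Big)\le|h|+2n^{-1/2}\delta_k\le3|h|.\qquad∎$$

**LEMMA 3.3.** *Let a periodic system of type $(C,D)$, with $C\ge1$ and $D>0$, be given on a nonempty closed periodic set $G\subset\mathbb R^n$. There are smooth periodic systems $(U_k,b_k,y_k)$ of type $(C,D)$ on $\mathbb R^n$ such that $U_k\to U$ uniformly on $G$.*

*Proof.* Put $L(p,q)=(0,p)$. For $V\in\mathbb R^2$ and $\mu\in\mathbb R^n$, define
$$\psi(V,\mu)=\sup_{\lambda\in G}\big\{b(\lambda)+\langle y(\lambda),h\rangle-\langle LU(\lambda),V-U(\lambda)\rangle+C|V-U(\lambda)|^2-D|h|^2\big\}.$$
This function is finite and periodic in $\mu$. The function $\psi-C|V|^2+D|\mu|^2$ is convex, and it is Lipschitz in $V$ uniformly in $\mu$. Convolution with even mollifiers gives smooth functions $\psi_k$ with the same properties, converging locally uniformly to $\psi$.

The map $V\mapsto LV+\nabla_V\psi_k(V,\mu)$ is strongly monotone with constant $2C-1\ge1$. Its unique zero $U_k(\mu)$ is smooth and periodic in $\mu$. The Lipschitz bound in $V$ shows that $U_k$ is bounded independently of $k$. Put
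$$b_k(\mu)=\psi_k(U_k(\mu),\mu),\qquad y_k(\mu)=(\nabla_\mu\psi_k)(U_k(\mu),\mu).$$
Convexity of $\psi_k-C|V|^2+D|\mu|^2$ shows that this system has type $(C,D)$.

Now fix $\mu\in G$ and suppress it from the notation. The type inequality gives $\psi(U)=b$. Taking $\lambda=\mu$ in the supremum, we obtain
$$\psi(U_k)\ge\psi(U)-\langle LU,U_k-U\rangle+C|U_k-U|^2.$$
The same inequality holds for $\psi_k$, with $U$ and $U_k$ interchanged. Adding the two gives
$$|U_k-U|^2\le(\psi-\psi_k)(U_k)-(\psi-\psi_k)(U),$$
which tends to zero uniformly on $G$. ∎

The next lemma is the central step. Without the term $p\,\Delta q$ in the remainder, it would fail at a maximum point of $b$.

**LEMMA 3.4.** *For all $C,\Lambda\ge1$, there is a smooth periodic system of type $(C,1)$ on some $\mathbb R^n$ that is $\Lambda$-rough on all of $\mathbb R^n$.*

*Proof.* We may take $C$ and $\Lambda$ to be integers. It suffices to obtain type $(C,112C)$ for arbitrary $\Lambda$, since we may then pass to $(tU,t^2b,t^2y)$ with $t=(112C)^{-1/2}$. Put
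$$K=8C\Lambda^2,\qquad\varepsilon=(4K)^{-2},\qquad n=\varepsilon^{-2},\qquad x=\langle e,h\rangle,$$
with $e$ as in Lemma 3.2.

*Step 1.* We construct periodic systems on successively smaller grids. Each has two properties.

(A) For some $c<5$, all pairs of points satisfy $|\Delta p|\le c|h|$, $|\Delta q|\le c|h|$ and $R\ge-c|h|^2$.

(B) For some $\sigma>0$ and integers $|i|,|j|\le1$ and $k\ge0$, all pairs with $|h|<\sigma$ satisfy $\Delta p=ix$, $\Delta q=jx$ and $R=kx^2$.

Start with the zero system on $\mathbb R^n$. In one move, we intersect the current grid with a grid from Lemma 3.2(b), and use its function $w$ in one of two ways:
$$\begin{array}{ll}
\text{(P)}&p\mapsto p\pm w,\qquad y\mapsto y\pm jwe;\\
\text{(Q)}&q\mapsto q\pm w,\qquad b\mapsto b\mp pw,\qquad y\mapsto y\mp iwe.
\end{array}$$
In terms of the old system, the new remainder after (P) is
$$R\pm w(\lambda)(\Delta q-jx).$$
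After (Q) it is
$$R\mp w(\mu)\Delta p\pm iw(\lambda)x=R\mp\Delta w\,\Delta p\mp w(\lambda)(\Delta p-ix).$$

If $|h|<\sigma$, the new increments of $p$ and $q$ are at most $4|h|$ in modulus, and the new remainder is at least $-3|h|^2$. If $|h|\ge\sigma$, the increments change by at most $2\delta|h|/\sigma$, and the remainder changes by at most $6\delta|h|^2/\sigma$. So (A) persists when $\delta$ is small.

The identities in (B) persist with a smaller $\sigma$. Move (P) sends $(i,j,k)$ to $(i\pm1,j,k)$, and move (Q) sends it to $(i,j\pm1,k\mp i)$. We can therefore perform the cycle
$$(0,0,k)\to(1,0,k)\to(1,-1,k+1)\to(0,-1,k+1)\to(0,0,k+1).$$
After $K$ cycles we have $(i,j,k)=(0,0,K)$ on a grid $G$ of defect $\eta=4K\varepsilon=1/(4K)$. Delete any isolated points from the factors of $G$.

*Step 2.* Add $2\Lambda\operatorname{dist}(\langle e,\lambda\rangle,\delta\mathbb Z)$ to $p$, where $n^{-1/2}/\delta$ is a large integer. For $|h|<\sigma$ we still have $\Delta q=0$, and $R=Kx^2\ge2C|\Delta U|^2$. For $|h|\ge\sigma$, the bounds in (A) hold with $c=5$. The system thus has type $(2C,110C)$ on $G$.

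At any $\lambda\in G$, at least half of the coordinates can be moved slightly in a common direction, up or down, without leaving $G$. Moving them by equal amounts gives $|x|\ge|h|/\sqrt2$. For a small such step, $|\Delta p|=2\Lambda|x|>\Lambda|h|$. Hence the system is $\Lambda$-rough on $G$.

By Lemma 3.3, we replace it with a smooth periodic system on $\mathbb R^n$ of the same type that is still $\Lambda$-rough on $G$.

*Step 3.* The smooth system is $\Lambda$-rough on the closed periodic set $E=G\cup\{\|U'\|\ge2\Lambda\}$. Take $d$ and $g$ from Lemma 3.2(a), put $\omega=4\Lambda\operatorname{dist}(d,\delta\mathbb Z)$, and define
$$\tilde U=(p+\omega,q),\qquad\tilde b=b+4Kg,\qquad\tilde y=y+\omega\nabla q+4K\nabla g.$$
For small $\delta$, roughness on $E$ persists, and $|\omega(\lambda)(\Delta q-\langle\nabla q(\lambda),h\rangle)|\le|h|^2$. Since $4K|\Delta d|^2\ge2C|\Delta\omega|^2$, we get
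$$\tilde R\ge2C|\Delta U|^2+2C|\Delta\omega|^2-(110C+2)|h|^2\ge C|\Delta\tilde U|^2-112C|h|^2.$$

If $\lambda\notin E$, take a short step towards a nearest point of $G$. Then $|\Delta\omega|=4\Lambda|h|$ and $|\Delta U|<2\Lambda|h|$. So the new system is $\Lambda$-rough everywhere. A second application of Lemma 3.3 makes it smooth. ∎

**LEMMA 3.5.** *For all $C,r>0$, there is a system of type $(C,0)$ on $\ell_2$ such that $|U|\le r$, the functions $b$ and $y$ are bounded on bounded sets, and $U$ is nowhere calm.*

*Proof.* For $k\ge1$, take a $k$-rough system $(U_k,b_k,y_k)$ of type $(2^k(C+1),1)$ on $\mathbb R^{n_k}$ from Lemma 3.4. The rescaling
$$\big(sU_k(\cdot/s),\ s^2b_k(\cdot/s),\ sy_k(\cdot/s)\big)$$
preserves type and roughness. Rescaling successively, we arrange that $|U_k|,|b_k|,|y_k|\le\varepsilon_k$, where
$$\sum_k\varepsilon_k\le r,\qquad D_k\sum_{l>k}\varepsilon_l\le2^{-k},$$
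and $D_k$ bounds the first two derivatives of the rescaled $U_k$.

Identify $\ell_2$ with $\bigoplus_k\mathbb R^{n_k}$, and let the $k$th system act on the $k$th block of coordinates. Write $p_{>k}=\sum_{l>k}p_l$ and $q_{>k}=\sum_{l>k}q_l$. Define
$$U=\sum_kU_k,\qquad b=2|\lambda|^2+\sum_k(b_k-p_kq_{>k}),\qquad y=4\lambda+\big(y_k+p_{>k}\nabla q_k-q_{>k}\nabla p_k\big)_k.$$
All series converge uniformly. Expanding $p(\lambda)\Delta q$ gives
$$\begin{aligned}R=2|h|^2+\sum_k\big[&R_k+p_{>k}(\Delta q_k-\langle\nabla q_k,h_k\rangle)\\&-q_{>k}(\Delta p_k-\langle\nabla p_k,h_k\rangle)-\Delta p_k\,\Delta q_{>k}\big],\end{aligned}$$
where the coefficients are evaluated at $\lambda$. The two Taylor terms in the $k$th bracket have sum at least $-|h_k|^2$. Put $S=\sum|\Delta U_k|$, so that $S^2\le\sum2^k|\Delta U_k|^2$. Then
$$R\ge(C+1)S^2-S^2\ge C|\Delta U|^2.$$

At any $\lambda$, we may change only the $k$th block so that $|\Delta U|>k|h|$. Necessarily $|h|<2\varepsilon_k/k$. Hence $U$ is not calm at $\lambda$. ∎

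*Remark 3.1.* Systems are turned into inclusions as follows. Let $Z\subset H$ be a closed affine subspace whose directions are orthogonal to $Y$. Suppose that $v:\ell_2\to Z$, $\phi:\ell_2\to\mathbb R$ and $y:\ell_2\to\ell_2$ satisfy
$$\Delta\phi\ge\langle y(\lambda),h\rangle-\langle Bv(\lambda),\Delta v\rangle\qquad\text{for all }\lambda,\mu.\tag{3.2}$$
Put $\varphi(x,\mu)=+\infty$ for $x\notin Z$, and otherwise put
$$\varphi(x,\mu)=\sup_\lambda\{\phi(\lambda)+\langle y(\lambda),\mu-\lambda\rangle-\langle Bv(\lambda),x-v(\lambda)\rangle\}.$$
By (3.2), $\varphi(v(\mu),\mu)=\phi(\mu)$, so $\varphi$ is a convex datum with $M=P=\ell_2$. The term $\lambda=\mu$ shows that $\xi-Bv(\mu)\in\partial\varphi_\mu(v(\mu))$ for every $\xi\in Y$. Thus $v(\xi,\mu)=v(\mu)$ on $Y\times\ell_2$.

**THEOREM 3.1.** *Assume (2.1), and let $T$ and $m$ have Lipschitz continuous Fréchet derivatives. The following are equivalent.*

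*(i) For every $u\in H$, the bilinear form $\langle T'(u)(I-m'(u))^{-1}a,a'\rangle$ is symmetric on $Y^\perp$.*

*(ii) For every convex datum, the solution of (2.2) is calm at a dense set of points of $Y\times M$.*

*(iii) For every convex datum with $M=P=\ell_2$, the solution is calm at some point of $Y\times M$.*

*If $Y=H$, or if $T\circ(I-m)^{-1}$ is a gradient, then (ii) holds under (2.1) alone.*

*Proof.* The last assertion follows from Lemma 3.1, and (ii) clearly implies (iii). Note that $B'(v)=T'(u)(I-m'(u))^{-1}$ is bounded and Lipschitz.

Assume (i). For $x\in Y^\perp$ and $w\in Y$, put
$$F(x+w)=\int_0^1\langle B(sx+w),x\rangle\,ds.$$
Its gradient is Lipschitz on bounded sets. By the Poincaré lemma, $\nabla F$ and $B$ have the same component in $Y^\perp$. So (G) holds, and Lemma 3.1 gives (ii).

Suppose now that (i) fails. There is then an affine plane $Z$, orthogonal to $Y$, with orthonormal coordinates $(v_1,v_2)$, on which the tangential components of $B$ satisfy $\partial_1B_2-\partial_2B_1\ne0$ at the origin. Define
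$$\chi(v)=\int_0^{v_1}B_1(s,v_2)\,ds+\int_0^{v_2}B_2(0,s)\,ds,\qquad\pi(v)=\int_0^{v_1}(\partial_1B_2-\partial_2B_1)(s,v_2)\,ds.$$
Then $(B_1,B_2)=\nabla\chi+(0,\pi)$.

On a small square about the origin, $\nabla\chi$ and $\pi$ are Lipschitz, $\partial_1\pi$ is continuous and bounded away from zero, and $\pi(0,v_2)=0$. Hence $v\mapsto(\pi(v),v_2)$ is bi-Lipschitz on that square, and its image contains a closed disc of some radius $r$ about $0$. For two points of the square, in the coordinates $U=(p,q)=(\pi(v),v_2)$, Taylor's formula gives
$$\langle Bv,\Delta v\rangle\ge\Delta\chi+p\,\Delta q-C|\Delta U|^2$$
for some constant $C$.

Take the system of Lemma 3.5 for these $C$ and $r$, and let $v(\lambda)$ be the point with coordinates $U(\lambda)$. Then (3.2) holds with $\phi=b-\chi\circ v$. By Remark 3.1, this nowhere calm map is the solution $v$ for a convex datum. Since $I-m$ is bi-Lipschitz, (iii) fails. ∎

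*Example 3.1.* The same failure occurs for the classical variational inequality. Let $H=\mathbb R^3$, $m=0$, $Y=\{0\}$, and
$$T(p,q,t)=(p,\ q+\varepsilon p,\ t),\qquad0<\varepsilon\le1.$$
Take the system of Lemma 3.5 with $C=1/\varepsilon$ and $r=1$. On the open unit ball $M$ of $\ell_2$, define $u=(U,t)$ by $t>0$ and $\frac12|u|^2=k+\varepsilon b+|\lambda|^2$, where $k$ is large.

The inequalities $R(\lambda,\mu)\ge0$ and $R(\mu,\lambda)\ge0$ give $|\Delta b|\le c(|h|+|\Delta U|)$. Hence $|\Delta t|\le c'k^{-1/2}(|h|+|\Delta U|)$, and
$$\langle Tu(\lambda),\Delta u\rangle-\langle\varepsilon y(\lambda)+2\lambda,h\rangle=\varepsilon R+|h|^2-\tfrac12|\Delta u|^2\ge0.$$
Thus $u(\mu)$ belongs to
$$K_\mu=\{x:\langle Tu(\lambda),x-u(\lambda)\rangle\ge\langle\varepsilon y(\lambda)+2\lambda,\mu-\lambda\rangle\text{ for all }\lambda\in M\}.$$
The constraint with $\lambda=\mu$ shows that $u(\mu)$ solves the variational inequality on $K_\mu$. These constraints are affine in $(x,\mu)$, yet the solution is nowhere calm. For $\varepsilon=0$, Theorem 3.1 rules out any such example.

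We turn to differentiability. The proof of the next lemma combines the iteration of Borwein and Preiss [5], Preiss's idea [13] of nearly extremizing a derivative, and the barrier from Hopf's maximum principle. Compare Wang [16].

**LEMMA 3.6.** *Let $f$ be convex and continuous on an open convex subset of a separable Hilbert space. There is a dense set of points at which every selection of $\partial f$ is calm and Hadamard differentiable.*

*Proof.* The assertion is local, so we may assume that $f$ is convex and Lipschitz on the whole space. Write
$$f_x(h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle.$$
Call $(x,Q)$ *admissible with radius $r>0$* if $f$ is differentiable at $x$, the operator $Q$ is bounded and self-adjoint, and $f_x(h)\le\langle Qh,h\rangle$ for $|h|\le r$. Then $Q\ge0$, and every selection of $\partial f$ is calm at $x$. By Fabian's theorem, it suffices to find the required point within a given distance $\varepsilon<1$ of $x_0$, where $\sigma_0=(x_0,Q_0)$ is admissible.

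*Step 1.* Let $(e_j)_{j\ge1}$ be dense in the unit sphere. Put $\tau(Q)=\sum2^{-j}\langle Qe_j,e_j\rangle$, and fix $W>\tau(Q_0)/\varepsilon$.

Given an admissible $\sigma_l=(x_l,Q_l)$ with radius $r_l$, let $s_l(x,Q)$ be the least $s\ge0$ such that
$$Q\le Q_l+sI,\qquad f_x(h)\le\langle Q_lh,h\rangle+s|h|^2\quad\text{for }|h|\le r_l.$$
On admissible pairs, define
$$\pi_l=|x-x_l|+s_l,\qquad F_n=\tau+W\sum_{l=0}^n2^{-l}\pi_l.$$
Choose $\sigma_{n+1}$ inductively so that
$$F_n(\sigma_{n+1})\le\min\{F_n(\sigma_n),\ \inf F_n+W4^{-n-1}\}.$$
Since $\pi_n(\sigma_n)=0$, we have $F_n(\sigma_k)\le F_k(\sigma_k)\le F_n(\sigma_n)$ for $k\ge n$. Consequently $\pi_0(\sigma_k)<\varepsilon$, and $\pi_n(\sigma_k)\le2^{-n}$ for $k\ge n$.

Thus $x_k\to x$, with $|x-x_0|\le\varepsilon$. Passing to a weak cluster point of the gradients shows that each $\sigma_k'=(x,Q_k+2^{-k}I)$ is admissible. In particular, $f_{x_k}\to f_x$ pointwise.

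For fixed $n$, take a subsequence along which $s_l(\sigma_k)$ converges for every $l\le n$. Along it, $\limsup s_l(\sigma_k')\le\lim s_l(\sigma_k)$, and therefore
$$\limsup_kF_n(\sigma_k')\le\limsup_kF_n(\sigma_k)\le\inf F_n+W4^{-n-1}.$$
We obtain admissible pairs $(x,S_n)$ with
$$\|S_n\|\le\kappa:=\|Q_0\|+2,\qquad F_n(x,S_n)-\inf F_n\to0.\tag{3.3}$$

*Step 2.* Put
$$\psi_{n,t}(y)=t^{-2}f_x(ty)-\langle S_ny,y\rangle,\qquad\Psi_n(y)=\liminf_{t\downarrow0}\psi_{n,t}(y).$$
If $r$ is a radius for $(x,S_n)$, then $\psi_{n,t}\le0$ for $|y|\le r/t$. By convexity, on each fixed ball and for small $t$, these functions have a Lipschitz constant depending only on the ball and on $\kappa$. We claim that $\Psi_n(e_j)\to0$ for each $j$.

Suppose that $\Psi_n(e_j)<-2c<0$. There is $\varrho\in(0,1)$, depending only on $c$ and $\kappa$, such that $\psi=\psi_{n,t}$ satisfies $\psi\le-c$ on the ball of radius $2\varrho$ about $e_j$, for a sequence $t\downarrow0$. Write $y=se_j+y'$ with $y'\perp e_j$, and set
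$$\ell(y)=1+s-2|y'|^2/\varrho^2,\qquad X=\{\ell\ge0,\ s\le1\},\qquad\eta=c2^{-k-1},$$
where the integer $k\ge2$ is chosen below. On $X$ we have $|y|\le2$ and $\ell\le2$.

By Stegall's principle, $\psi+g$ has a maximizer $y^*$ on $X$, where $g=\eta\ell^k+\langle a,\cdot\rangle$ for some $|a|\le\eta/8$. The maximum is at least $\eta$, the value at $0$. Hence $\ell(y^*)^k\ge3/4$ and $\langle y^*,e_j\rangle<1-\varrho$. So $X$ contains a ball about $y^*$ whose radius $\varrho'$ depends only on $\varrho$.

Put $\theta=k\eta\,\ell(y^*)^k\ge\eta$. With constants $C$ depending only on $\varrho$, we have $\psi(y^*)\ge-\theta$ and $|\nabla g(y^*)|\le C\theta$. The convex function $f$ is touched from above by a smooth function at $x'=x+ty^*$, so it is differentiable there, and
$$t^{-2}f_{x'}(th)-\langle S_nh,h\rangle=\psi(y^*+h)-\psi(y^*)+\langle\nabla g(y^*),h\rangle.\tag{3.4}$$

For $|h|\le\varrho'$, the right side is at most $-[g(y^*+h)-g(y^*)-\langle\nabla g(y^*),h\rangle]$. By convexity of the $k$th power on $[0,\infty)$, this is at most $C\theta|h|^2$. For $\varrho'\le|h|\le r/(2t)$, the bound $C\theta|h|^2$ follows from $\psi\le0$. Taylor's formula for $g$ shows, moreover, that $(x',Q')$ is admissible for
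$$Q'=S_n+C\theta I-\tfrac18(k-1)\theta\,\nu\otimes\nu,\qquad\nu=\nabla\ell(y^*),\qquad\langle\nu,e_j\rangle=1.$$

For $l\le n$, it follows that
$$s_l(x',Q')\le s_l(x,S_n)+C\theta+o(1)\qquad(t\downarrow0).$$
Here we use (3.4) for increments of length at most $r/2$, and the uniform convergence $f_{x'}\to f_x$ on bounded sets for the longer ones. Therefore
$$F_n(x',Q')\le F_n(x,S_n)+\theta\big[(1+2W)C-2^{-j-3}(k-1)\big]+o(1).$$
Choose $k$, independently of $n$, so that the bracket is at most $-1$. Then $\inf F_n\le F_n(x,S_n)-\eta$. By (3.3), this is impossible for large $n$, and the claim follows.

*Step 3.* By homogeneity and the uniform Lipschitz bounds, $\Psi_n(h)\to0$ for every $h$. Let $h_t\to h$ and
$$\zeta_t\in t^{-1}\big(\partial f(x+th_t)-\nabla f(x)\big).$$
For bounded $a$ and small $t$, the subgradient inequality and admissibility give
$$\langle\zeta_t-2S_nh_t,a\rangle\le-\psi_{n,t}(h_t)+\kappa|a|^2.$$
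Hence $\limsup_{t\downarrow0}|\zeta_t-2S_nh|\le2\sqrt{\kappa|\Psi_n(h)|}$. It follows that $2S_nh$ converges in norm, and that $\zeta_t$ converges to the same limit. This limit is linear and bounded in $h$. ∎

**LEMMA 3.7.** *There are a nowhere Gâteaux differentiable function $p:\ell_2\to\mathbb R$ and a continuous convex function $b$ such that*
$$\Delta b-\langle y,h\rangle\ge|\Delta p|^2\qquad\text{for all }\lambda,\mu\text{ and all }y\in\partial b(\lambda).\tag{3.5}$$

*Proof.* We first fix $\Lambda\ge4$ and put $\varepsilon=\Lambda^{-2}$. Use coordinates $\lambda_0,\lambda_1,\dots$ in the standard basis $e_0,e_1,\dots$. For $j\ge1$, set
$$\delta_j=2^{-j^2},\qquad t_j^\pm=\lambda_j\pm\lambda_0/j,\qquad r_j^\pm=\operatorname{dist}(t_j^\pm,\delta_j\mathbb Z).$$
Let
$$G=\{\lambda:r_j^\pm\ge\varepsilon\delta_j\text{ for all }j\text{ and both signs}\},\qquad d=\sup_{j,\pm}(2\varepsilon\delta_j-r_j^\pm)_+.$$
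Thus $d$ is a supremum of periodic tent functions.

Choose signs $\sigma_j$ so that the sums $a_n=2\varepsilon\sum_{j\le n}\sigma_j/j$ stay in $[-1,1]$ and do not converge. Let $s_j(t)\in[0,\delta_j)$ be $t$ modulo $\delta_j$. On $G$, define
$$w=\varepsilon\sum_j\sigma_j\big(s_j(t_j^+)-s_j(t_j^-)\big).$$
If no $t_j^\pm$ with $j\le n$ crosses $\delta_j\mathbb Z$ between $\lambda$ and $\mu$, then
$$|\Delta w-a_nh_0|\le4\varepsilon\delta_{n+1}.\tag{3.6}$$
A crossing at index $n+1$ requires $\sqrt2|h|\ge2\varepsilon\delta_{n+1}$. Hence $w$ is 4-Lipschitz on $G$. Extend it to a 4-Lipschitz function on $\ell_2$ with $|w|\le1$. Put $p^\Lambda=w+\Lambda d$, so that $|p^\Lambda|\le2$.

There are two kinds of points.

First, suppose that $r_j^\pm(\lambda)\le2\varepsilon\delta_j$ for some $j$ and some sign. We show that $d$ changes at unit rate along some coordinate half-line from $\lambda$.

- If $d(\lambda)=0$, move up a tent from its foot.
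- If $d(\lambda)>0$ and some tent attaining the supremum is not at its peak, move up that tent.
- Otherwise, all tents attaining the supremum are at their peaks. They have the same index $j$, because the peak heights are distinct. Move $\lambda_j$.

At such a point, any Gâteaux derivative of $p^\Lambda$ has norm at least $\Lambda-4$.

Second, suppose that all $r_j^\pm(\lambda)>2\varepsilon\delta_j$. Each tent then vanishes near $\lambda$, and the $j$th tents have slope at most $1/j$ along $e_0$. So $d(\lambda+te_0)=o(t)$. At the point $\lambda+\varepsilon\delta_ne_0$, the conditions defining $G$ hold for $j\le n$, and no crossing has occurred at these indices. For each $j>n$, the two conditions exclude at most a fraction $4\varepsilon<1$ of a period in $\lambda_j$. Changing each such coordinate by at most $\delta_j$ therefore gives a point of $G$ at distance at most $2\delta_{n+1}=o(\delta_n)$. By (3.6),
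$$\frac{p^\Lambda(\lambda+\varepsilon\delta_ne_0)-p^\Lambda(\lambda)}{\varepsilon\delta_n}=a_n+o(1).$$
So $p^\Lambda$ is not Gâteaux differentiable at $\lambda$.

Next, define $g_j$ by $g_j(0)=g_j'(0)=0$, with $g_j''=2$ within distance $2\varepsilon\delta_j$ of $\delta_j\mathbb Z$ and $g_j''=0$ elsewhere. Then $0\le g_j(t)\le8\varepsilon(t^2+\delta_j^2)$. The convex function
$$b^\Lambda=32|\lambda|^2+2\Lambda^2\sum_{j,\pm}g_j(t_j^\pm)$$
lies between $0$ and $c(1+|\lambda|^2)$, with $c$ independent of $\Lambda$. By (3.1), for $y\in\partial b^\Lambda(\lambda)$,
$$\Delta b^\Lambda-\langle y,h\rangle\ge32|h|^2+2\Lambda^2|\Delta d|^2\ge|\Delta p^\Lambda|^2.$$

Finally, write $\ell_2$ as an orthogonal sum of copies of itself, with components $\lambda^{(k)}$, $k\ge1$. With $\Lambda_k=4^k$, put
$$p=\sum_k2^{-k}p^{\Lambda_k}(\lambda^{(k)}),\qquad b=\sum_k2^{-k}b^{\Lambda_k}(\lambda^{(k)}).$$
The Cauchy–Schwarz inequality gives (3.5). If $p$ were Gâteaux differentiable at $\lambda$, every $\lambda^{(k)}$ would be of the first kind. The derivative would then have norm at least $2^{-k}(4^k-4)$ for every $k$, which is impossible. ∎

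**THEOREM 3.2.** *Assume (2.1), let $H$ be separable, and let $T$ and $m$ be Gâteaux differentiable. The following are equivalent.*

*(i) $Y=H$.*

*(ii) For every convex datum with separable $P$, the solution of (2.2) is calm and Hadamard differentiable at a dense set of points of $Y\times M$.*

*(iii) For every convex datum with $M=P=\ell_2$, the solution is Gâteaux differentiable at some point of $Y\times M$.*

*Proof.* By Lemma 2.2, $(I-m)^{-1}$ and $B$ are Hadamard differentiable. It therefore suffices to consider $v$ in place of $u$.

Assume (i). The first component of every subgradient of the function $\Phi$ in (2.5) is $z-J_\lambda z$. By Lemma 3.6, $(z,\lambda)\mapsto J_\lambda z$ is calm and Hadamard differentiable on a dense subset of $H\times M$. The same then holds for the left side $N(z,\lambda)$ of (2.3).

At such a point, the partial derivative $D$ of $J_\lambda z$ in $z$ is firmly nonexpansive. Hence $D$ is the resolvent of a maximal monotone operator. Since $B'(v)$ is strongly monotone and bounded, Lemma 2.1 shows that
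$$N_z=B'(v)D+I-D$$
is invertible. By Lemmas 2.1 and 2.2, $z(\xi,\lambda)$ is calm and Hadamard differentiable at the corresponding point $(N(z,\lambda),\lambda)$. So is $v=J_\lambda z$. These points are dense, because $(z,\lambda)\mapsto(N(z,\lambda),\lambda)$ is continuous and maps $H\times M$ onto itself. This proves (ii), which implies (iii).

If $Y\ne H$, choose a unit vector $a\in Y^\perp$. Let $L$ be a Lipschitz constant of $B$, and take $p$ and $b$ from Lemma 3.7. Put
$$v(\lambda)=p(\lambda)a,\qquad\chi(s)=\int_0^s\langle B(ta),a\rangle\,dt.$$
Then $\langle Bv(\lambda),\Delta v\rangle\ge\Delta(\chi\circ p)-L|\Delta p|^2$. Hence (3.2) holds with $\phi=Lb-\chi\circ p$ and $y(\lambda)\in L\,\partial b(\lambda)$. By Remark 3.1, (iii) fails. ∎

The sufficiency statements extend to implicit constraints that are not translations, under the contraction hypothesis of [12].

**COROLLARY 3.1.** *Assume (2.1) with $m=0$. Let $\varphi$ be a convex datum with $M=P$, and let $g:H\to P$ be Lipschitz. Write $J^\rho_\lambda=(I+\rho\,\partial\varphi_\lambda)^{-1}$, and suppose that, for some $\rho>0$ and all $\lambda,z,u,w$,*
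$$|J^\rho_{\lambda+g(u)}z-J^\rho_{\lambda+g(w)}z|\le\gamma_0|u-w|,\qquad\gamma_0+\sqrt{1-2\rho\alpha+\rho^2\beta^2}<1.$$
*Then the inclusion $\xi\in Tu+\partial\varphi_{\lambda+g(u)}(u)$ has a unique solution. Under (G), this solution is calm on a dense subset of $Y\times P$. If $Y=H$, both spaces are separable, and $T$ and $g$ are Gâteaux differentiable, then it is calm and Hadamard differentiable on a dense subset.*

*Proof.* Let $S(\xi,\mu)$ be the solution of (2.2) with $m=0$. It satisfies $S=J^\rho_\mu(S-\rho TS+\rho\xi)$. Hence $w\mapsto S(\xi,\lambda+g(w))$ is a contraction, with constant
$$\gamma_0\Big/\Big(1-\sqrt{1-2\rho\alpha+\rho^2\beta^2}\Big)<1.$$
Its fixed point is the required solution. It follows that the continuous map $(\xi,\mu)\mapsto(\xi,\mu-g(S(\xi,\mu)))$ is onto $Y\times P$. It therefore carries the dense sets given by Lemma 3.1 and Theorem 3.2 to dense sets. At their images, apply Lemma 2.2 to $w-S(\xi,\lambda+g(w))$. ∎

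*Remark 3.2.* By Theorem 3.1, for operators with Lipschitz derivatives, freezing one direction of the load never removes all points of Lipschitz continuity, but freezing two may do so. For example, take $H=\mathbb R^2$, $Y=\{0\}$, $T=I$ and $m(u)=\varepsilon(u_2,0)$. For $\varepsilon=0$, every convex datum has a dense set of such points. For each $0<\varepsilon<1$, some convex datum has none. For that datum, Lemma 2.2 shows that the Lipschitz hypothesis on the resolvent in [12] fails at every solution. By Theorem 3.2, freezing a single direction may remove all points of differentiability, even when $T=I$ and $m=0$. The positive results give pointwise regularity on a dense set. They do not give Lipschitz continuity on a neighbourhood, and they do not cover maximal monotone operators other than subdifferentials.
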